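# Training Deep (Overparametrized) Networks Without Drawing Their Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

A deep network of width $m$ has $\Theta(m^2)$ weights. Van den Brand, Peng, Song and Weinstein argued from this that their near-linear training time has no analogue beyond two layers. The initial weights, however, are not an input: the training algorithm draws them. We ask what training costs once this is taken into account.

We give an algorithm that reproduces, with exactly the right distribution, Gauss-Newton training of a constant-depth ReLU network from i.i.d. Gaussian weights. Up to logarithmic factors, its total time is that of one product of a $k\times n$ matrix and an $n\times n$ matrix. Here $n$ is the number of training points, and $k$ bounds the number of neurons per layer that fire on some point. This is $\tilde O(mn^{1.2})$ for the usual ReLU. For the shifted ReLU it is *sublinear in the width*, initialization included.

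We also prove a matching lower bound in real arithmetic. Sampling one forward pass is as hard as that matrix product, even though the sampler chooses the weights and never reveals them.

## 1 Introduction

Second-order methods fit an overparametrized network in $O(\log(1/\epsilon))$ iterations [ZMG19, CGH+19], so their running time is governed by the cost of an iteration. For two-layer ReLU networks on $n$ points in $\mathbb R^d$, [BPSW21] reduced this cost to $\tilde O(mnd+n^3)$. They set deeper networks aside, on the ground that pushing $n$ inputs through a dense $m\times m$ layer already takes $m^2n$ time. Song, Zhang and Zhang [SZZ24] later obtained $m^{2-\Omega(1)}$ time per iteration with a thresholded activation, after an initialization phase that is still quadratic in $m$.

**Given vs. Drawn Weights.** A quadratic cost is natural when the weights are supplied from outside. In training, they are internal coins of the algorithm, and only their distribution is prescribed. This suggests a question:

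> *How many operations does it take to train a deep network from i.i.d. Gaussian weights, if the algorithm must get the distribution exactly right but may draw as little as it likes?*

### 1.1 Our Result

We use the activation $\max\{z-b,0\}$ with $b\ge0$, so $b=0$ is the usual ReLU. Put
$$p=\Pr[\mathcal N(0,1)>b],\qquad \mu=mp,\qquad k=\min\{m,\lceil\mu n\rceil\}.$$
About $\mu$ neurons per layer fire on one input, and at most about $k$ fire on some input. We write $\mathcal T_{\rm mat}$ for the cost of rectangular matrix multiplication and $\mathcal R$ for its tensor rank.

**Theorem 1.1.** *Consider a network of constant depth with $\mu=\tilde\Omega(\lambda^{-4}n^4)$, where $\lambda$ is the least eigenvalue of the kernel in Eq. (3). There is an algorithm that simulates, exactly in distribution, Gauss-Newton training of all hidden layers from i.i.d. Gaussian weights. With probability $1-\delta$, every iteration satisfies*
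$$\|f_{t+1}-y\|_2\le\tfrac12\|f_t-y\|_2,$$
*and the total time to reach error $\epsilon$, initialization included, is*
$$\tilde O\big(\mathcal T_{\rm mat}(k+d,n,n)\big)\le\tilde O\big((k+d)\,n^{1.2}\big).$$

The trained network is held in a data structure. It can be evaluated on further inputs, and all its weights can be written out on request.

**Theorem 1.2.** *Let $d=n/2$. In real arithmetic, sampling the first-layer pre-activations of the neurons that fire takes time $\Omega(\mathcal R(k,n,n))$. This holds for any total variation error below $1/2$.*

When $k$ is a fixed power of $n$, the two bounds have the same exponent, whatever its true value is.

| Ref. | Depth | Activation | Initialization | Cost/iter |
|---|---|---|---|---|
| [BPSW21] | two layers | ReLU | $md$ | $mnd+n^3$ |
| [ALS+23] | two layers | shifted | $mnd$ | $m^{4/5}\,\mathrm{poly}(n)$ |
| Backpropagation | deep | any | $m^2$ | $m^2n$ |
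| [SZZ24] | deep | thresholded | at least $m^2$ | $m^{2-\Omega(1)}\,\mathrm{poly}(n)$ |
| Gauss-Newton via [Lu21] | deep | any | none | $mn^2$ |
| **Theorem 1.1** | deep | ReLU | none | $mn^{1.2}$ |
| **Theorem 1.1** | deep | shifted | none | $m^{4/5}n^{2.2}$ |

*Table 1: Costs for $d\le n$ and constant depth, without logarithmic factors. "Shifted" means $b=\sqrt{0.4\log m}$, the choice made in [SYZ21].*

**Remark 1.3.** If $b$ is raised until $\mu=\tilde\Theta(\lambda^{-4}n^4)$, the total time depends on $m$ only polylogarithmically. For $b=0$ we do not reach $\tilde O(mn)$. By Theorem 1.2, a forward pass in that time would imply a near-linear rank bound for rectangular matrix multiplication.

**Techniques.** The algorithm combines two kinds of deferred sampling. Neurons that have fired are known only through linear measurements of their weights. Neurons that have never fired are known only through inequalities, and are not stored at all. The lower bound differentiates the sampler once in its input and once in its random seed, and reads off an algorithm for matrix multiplication.

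### 1.2 Related Work

**Sublinear-time training.** Sparsity of the shifted ReLU was exploited in [SYZ21, HSWZ22, ALS+23, SZZ24]. These algorithms draw all the weights and then speed up the iterations. Kernel sketches such as [ZHA+21] approximate the infinite-width limit, whereas we reproduce the finite network.

**Deferred sampling.** Conditioning a Gaussian matrix on its past products is a standard proof technique [Bol14, BM11]. The closest work to ours is Lu's Householder Dice [Lu21], which simulates $t$ adaptive matrix-vector products in $O(mt^2)$ time. For $b=0$, our data structure is essentially a blocked version of that idea.

The new parts are the treatment of silent neurons and the lower bounds. The latter show, in particular, that Lu's running time is optimal. Our sampling step uses the union-of-events device of Karp and Luby [KL83], and a related idea appears in the exact simulation of max-stable processes [DEO16]. Trapdoored matrices [VZ25] also admit fast multiplication, but are only computationally indistinguishable from random ones.

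**Convergence and algebraic complexity.** Our convergence proof follows the perturbation approach of [ALS19, DLL+19, ZMG19]. We include it because we need a statement that is uniform in $b$. Extracting a bilinear algorithm from a Taylor expansion is an idea of Strassen [Str73].

## 2 Technical Overview

An iteration touches a weight matrix in three ways. It multiplies the matrix by $n$ vectors, multiplies its transpose by $n$ vectors, and adds an update of rank at most $n$. The updates can be kept in factored form. It therefore suffices to answer $\tilde O(n)$ adaptive product queries to the initial matrix $W$. Given the earlier answers, $W$ is a known low-rank matrix plus a projected Gaussian matrix, so the next answer can be sampled directly. This removes one factor of $m$.

To go below $m$, we must find the neurons that fire without visiting the others. A neuron that has never fired has received no gradient and has passed none back. Its weight vector is therefore a Gaussian conditioned to avoid a list of half-spaces, independently of everything else.

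The chance that such a neuron fires in the next iteration is a ratio of Gaussian volumes of polyhedra, and we never compute it. We run rejection sampling for all silent neurons at once, but generate a proposal only when it falls in one of the half-spaces. Such proposals are rare, so we can jump directly to the neurons that receive one.

For the lower bound, take the inputs to be the columns of $[I,A]$. A forward pass then produces $(Y,YA)$ with $Y$ random. This is not yet a matrix product on prescribed inputs, because the sampler picks $Y$ and may do so after seeing $A$. But $Y$ must have a density, so by Sard's theorem the seed can move $Y$ in every direction. The mixed derivative with respect to $A$ and the seed then contains the product of two arbitrary matrices. Each step of the sampler adds at most two rank-one terms to that derivative.

## 3 Preliminaries

### 3.1 Model and Problem Setup

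The data are unit vectors $x_1,\dots,x_n\in\mathbb R^d$ with labels $|y_i|\le1$. The number $L\geq 1$ of hidden layers is a constant. Let $\phi(z)=\max\{z-b,0\}$ and $\gamma=(m\,\mathbb E\,\phi(\xi)^2)^{-1/2}$, where $\xi\sim\mathcal N(0,1)$. On input $h_0=x$, the network computes
$$z_\ell=W_\ell h_{\ell-1},\qquad h_\ell=\gamma\,\phi(z_\ell)\quad(1\le\ell\le L),\qquad f=a^\top h_L .$$
The matrices $W_1\in\mathbb R^{m\times d}$ and $W_2,\dots,W_L\in\mathbb R^{m\times m}$ start with i.i.d. $\mathcal N(0,1)$ entries. The vector $a\in\{\pm1\}^m$ is uniformly random and stays fixed. For $L=1$ and $b=0$, this is the model of [BPSW21] up to a factor $\sqrt2$.

Let $D_\ell=\mathrm{diag}(\mathbf 1[z_\ell>b])$. Backpropagation computes
$$v_L=a,\qquad u_\ell=\gamma D_\ell v_\ell,\qquad v_{\ell-1}=W_\ell^\top u_\ell .$$
The row of the Jacobian $J$ for this input is $(u_\ell h_{\ell-1}^\top)_{\ell\le L}$. Let $H_\ell$ and $U_\ell$ have the vectors $h_\ell$ and $u_\ell$ of the $n$ inputs as columns. With $\circ$ denoting the entrywise product,
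$$G=JJ^\top=\sum_{\ell=1}^L(U_\ell^\top U_\ell)\circ(H_{\ell-1}^\top H_{\ell-1}).\tag{1}$$
If $f_t\in\mathbb R^n$ is the vector of predictions at time $t$, the Gauss-Newton step is
$$g_t=G_t^{-1}(f_t-y),\qquad W_\ell(t+1)=W_\ell(t)-U_\ell\,\mathrm{diag}(g_t)\,H_{\ell-1}^\top .\tag{2}$$
Training stops if $G_t$ is singular.

Let $\Sigma_0=(x_i^\top x_j)_{ij}$, and let $(\Sigma_\ell)_{ij}=m\gamma^2\,\mathbb E[\phi(\zeta_i)\phi(\zeta_j)]$ for $\zeta\sim\mathcal N(0,\Sigma_{\ell-1})$. These matrices have unit diagonal. The normalized tangent kernel of the last hidden layer is
$$K_{ij}=(\Sigma_{L-1})_{ij}\,\Pr[\zeta_i>b,\ \zeta_j>b]/p,\qquad\zeta\sim\mathcal N(0,\Sigma_{L-1}).\tag{3}$$

**Assumption 3.1.** $\lambda:=\lambda_{\min}(K)>0$.

A large shift does not endanger this assumption. For standard Gaussians with correlation at most $\rho\in[0,1)$, both $\Pr[\zeta_i,\zeta_j>b]$ and $\mathbb E[\phi(\zeta_i)\phi(\zeta_j)]$ are $O(e^{-b^2/(1+\rho)})$, by the tail bound for $\zeta_i+\zeta_j$. Hence, for fixed distinct inputs, $K\to I$ as $b\to\infty$.

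### 3.2 Model of computation

We use a real RAM. In one step it can:

- load a constant or copy a register, with indirect addressing allowed;
- branch on a sign or take a floor;
- draw a standard Gaussian;
- apply a real-analytic function of at most two registers, inside that function's open domain.

The functions come from a fixed countable list. Our algorithm uses arithmetic, square roots, logarithms, and the Gaussian distribution function and its inverse. The lower bounds hold for any list.

Let $\mathcal T_{\rm mat}(k,N,n)$ be the cost of a matrix product with these three dimensions, maximized over their orderings. Let $\mathcal R(k,N,n)$ be the least $r$ with the following property: for $B\in\mathbb R^{k\times N}$ and $A\in\mathbb R^{N\times n}$, all entries of $BA$ lie in the span of $r$ products of a linear form in $B$ and a linear form in $A$.

For each integer $\alpha\ge1$ there is an exponent $\omega_\alpha$ such that
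$$\mathcal R(n^\alpha,n,n)\ge n^{\omega_\alpha}\qquad\text{and}\qquad\mathcal T_{\rm mat}(n^\alpha,n,n)\le n^{\omega_\alpha+o(1)}.$$
Moreover $\omega_\alpha-\alpha\to1$ as $\alpha\to\infty$ [LR83], and $\omega_4<5.2$ [LU18]. Splitting into blocks gives $\mathcal T_{\rm mat}(k,n,n)=O(kn^{1.2})$ for $k\ge n^4$.

## 4 Our Algorithm

Put $\Lambda=\log(10mn/\delta)$. The notation $\tilde O$ hides powers of $\log(10mnd/(\delta\epsilon))$, with exponents depending on $L$.

**Theorem 4.1.** *There is a constant $C_0=C_0(L)$ such that the following hold for $\delta,\epsilon\in(0,1)$.*

1. *After any number of iterations, Algorithm 1 can on request write out $W(0)$ and $a$. The joint law of these, the predictions $f_t$ and the updates $W(t)-W(0)$ is exactly that of the process (2).*
2. *Suppose $\mu\ge\Lambda^{C_0}(n/\lambda)^4$. With probability $1-\delta$, the residual halves in every iteration and falls below $\epsilon$ within total time $\tilde O(\mathcal T_{\rm mat}(k+d,n,n))$.*

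> **Algorithm 1: Gauss-Newton with deferred weights**
>
> Create an empty copy of Algorithm 2 for each layer. Set $S_0=[d]$ and $\Delta_\ell=0$ for all $\ell$. In each iteration:
>
> 1. For $\ell=1,\dots,L$, call Forward$(S_{\ell-1},H_{\ell-1})$ on layer $\ell$. It returns a set $S_\ell$ and the rows of $W_\ell(0)H_{\ell-1}$ in $S_\ell$. Add $\Delta_\ell H_{\ell-1}$ and compute $H_\ell$ on $S_\ell$. Its other rows are zero.
> 2. Draw $a_r$ for each new $r\in S_L$. Compute $f_t$ and $U_L$.
> 3. For $\ell=L,\dots,2$, call Backward$(U_\ell)$ on layer $\ell$. Add $\Delta_\ell^\top U_\ell$ and compute $U_{\ell-1}$.
> 4. Form $G_t$ by (1) and solve for $g_t$. Append the term $-U_\ell\,\mathrm{diag}(g_t)H_{\ell-1}^\top$ to $\Delta_\ell$, in factored form.

### 4.1 A Gaussian layer sampled on demand

We first describe the object to be simulated. An *ideal layer* holds a standard Gaussian matrix $W\in\mathbb R^{m\times m'}$ with rows $w_r$. It also holds a set $S$ of *awake* rows and a set $S'$ of *open* columns, both initially empty. It answers two kinds of calls, each with at most $n$ columns.

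- **Forward$(S',H)$.** The caller may enlarge $S'$, and supplies $H$ supported on $S'$. Let $h_1,\dots,h_N$ be all columns of Forward calls so far, including this one. Put $p_j=\Pr[\|h_j\|_2\,\xi>b]$ and $q=\sum_jp_j$. If $q\ge1/2$, set $S=[m]$. Otherwise set $S=\{r:w_r^\top h_j>b\text{ for some }j\}$. Return $S$ and $W_{S,S'}H$.
- **Backward$(U)$.** The caller supplies $U$ supported on $S$. Return $W_{S,S'}^\top U$.

The simulation stores orthonormal bases $Q$ and $P$ for the spans of the past Forward and Backward columns, respectively. It also stores matrices $Y$ and $Z$, which stand for $W_{S,S'}Q$ and $P^\top W_{S,S'}$. Each $\Xi$ below is a fresh standard Gaussian matrix.

> **Algorithm 2: Deferred layer**
>
> **Forward$(S',H)$**
>
> 1. For each newly opened column, append a zero row to $Q$ and a standard Gaussian column to $Z$.
> 2. Extend $Q$ by orthonormal columns $Q'$ so that it spans the columns of $H$. Append the columns $PZQ'+(I-PP^\top)\Xi$ to $Y$.
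> 3. Use Lemma B.1 to sample the newly awake rows $r$ and their vectors $Q^\top w_r$. Append these as rows of $Y$, and append zero rows to $P$.
> 4. Return $S$ and $YQ^\top H$.
>
> **Backward$(U)$**
>
> 1. Extend $P$ by orthonormal columns $P'$ so that it spans the columns of $U$. Append the rows $P'^\top YQ^\top+\Xi(I-QQ^\top)$ to $Z$.
> 2. Return $Z^\top P^\top U$.

**Lemma 4.2.** *Against any adaptive caller, Algorithm 2 can at any time output a matrix $W$ such that $W$ and the answers so far have the same joint law as for the ideal layer.*

*Consider $t$ calls, and let $\kappa=1+\min\{m,\lceil mq\rceil\}$ at their end. With probability $1-\delta$, we have $|S|=O(t\kappa\log(2tm/\delta))$, and the calls take total time*
$$\mathrm{poly}\big(t,\log(2mm'/\delta)\big)\cdot\big(\mathcal T_{\rm mat}(\kappa+|S'|,n,n)+n^3\big).$$
*If $b=0$ and $m'\le m$, they always take time $O\big(t\,(\mathcal T_{\rm mat}(m,tn,n)+n^3)\big)$.*

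**Other optimizers.** Exactness needs no assumption on the width. It holds equally for gradient descent, SGD and momentum, whose updates are also combinations of the outer products $u_\ell h_{\ell-1}^\top$. The cost of a call grows with the number of earlier calls, which favors methods with few iterations. Theorem D.3 shows that this growth is unavoidable.

## 5 Conclusion and Open Problems

The cost of training from random weights is governed by the number of neurons that fire, and the $m^2$ weights need never be drawn. In the worst case over the data, it has the same exponent as the cost of sampling a single forward pass.

The lower bound has three limits, each of which leaves a question.

- It uses inputs of dimension $n/2$. Can deep ReLU networks be simulated in $\tilde O(mn)$ time when $d$ is constant?
- It concerns algorithms that produce pre-activations. Can the predictions alone be sampled faster?
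- Like our algorithm, it is stated in exact real arithmetic. What is the bit complexity of approximate simulation?

## Appendix A: Notation and Basic Facts

**Organization.** Appendix B analyzes the deferred layer, Appendix C proves Theorem 4.1, and Appendix D proves the lower bounds.

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms. The relation $A\lesssim B$ means $A\le\Lambda^CB$, where $C$ depends only on $L$ and not on $C_0$. Since $\Lambda>2$, this absorbs constants.

**Probability tools.** We use the Chernoff, Hoeffding and Bernstein inequalities. We also use the fact that an $s\times s$ standard Gaussian matrix has norm above $2\sqrt s+\tau$ with probability at most $e^{-\tau^2/2}$.

**Fact A.1.** *Suppose $\mu\ge1$.*

1. *We have $b^2\le2\Lambda$, $\;e^{-b^2/2}\lesssim p$, and $1\le\gamma^2\mu\lesssim1$.*
2. *Let $\zeta\sim\mathcal N(0,\sigma^2)$ with $|\sigma^2-1|\le1/\Lambda$. Then $\Pr[\zeta>b]\lesssim p$, and the density of $\zeta$ on $[b-1/\Lambda,\infty)$ is $\lesssim p$.*

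*Proof.* We have $1/m\le p\le e^{-b^2/2}$, and Mills' inequality gives $p=\Omega(e^{-b^2/2}/(1+b))$.

Given $\xi>b$, the overshoot $\xi-b$ has density proportional to $e^{-bs-s^2/2}$ on $s>0$. It is stochastically dominated by $|\xi|$, and its density is $O(1+b)$. So its second moment lies between $\Omega((1+b)^{-2})$ and $1$. This second moment equals $1/(\gamma^2\mu)$.

Finally, $s\ge b-1/\Lambda$ implies $s^2\ge b^2-2$, and hence $s^2/\sigma^2\ge b^2-4$. Part 2 now follows from part 1. ∎

## Appendix B: The Deferred Layer

In step 3 of Forward, let $B_j=\{w:(Q^\top h_j)^\top w>b\}$. This half-space has Gaussian measure $p_j$. Call it *old* if $h_j$ came from an earlier call. If some row is still asleep, the old half-spaces have total measure below $1/2$.

**Lemma B.1.** *Suppose the vectors $Q^\top w_r$ for $r\notin S$ are independent standard Gaussians, each conditioned to avoid the old half-spaces. Then the newly awake rows and their vectors can be sampled exactly. With probability $1-\delta'$, this takes $O(\log(2m/\delta'))$ rounds, each of which draws and tests $O(\min\{m,mq\}+\log(2/\delta'))$ vectors.*

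*Proof.* If $q\ge1/2$, then $m\le2mq$, and we run ordinary rejection sampling for every sleeping row.

Suppose $q<1/2$. Define a *trial* as follows.

- With probability $1-q$, return $\bot$ at once.
- Otherwise, choose $j$ with probability $p_j/q$ and draw a standard Gaussian $w$ conditioned on $B_j$. Return $w$ if $j$ is the least index with $w\in B_j$, and return $\bot$ if it is not.

Let $\nu$ be the Gaussian measure. A trial returns a point of a given set $E$ with probability
$$\sum_j\nu\Big(E\cap B_j\setminus\bigcup_{i<j}B_i\Big)=\nu\Big(E\cap\bigcup_jB_j\Big).$$
So a trial is distributed as a standard Gaussian that is replaced by $\bot$ when it lies in no $B_j$.

For each sleeping row, repeat trials as long as the result lies in an old half-space. This is rejection sampling from the row's conditional law. The row stays asleep if the last result is $\bot$, and otherwise it wakes with that vector.

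Rows whose first trial returns at once need no work. We list the others by stepping through $[m]$ with geometric gaps of parameter $q$, skipping members of $S$. The number of indices visited is $\mathrm{Bin}(m,q)$, so the Chernoff bound gives the stated size.

In both cases, a row needs another round with probability below $1/2$. A union bound over the rows gives the number of rounds. ∎

*Proof of Lemma 4.2.* Let the ideal layer also disclose the true values $Y=W_{S,S'}Q$ and $Z=P^\top W_{S,S'}$, in the order in which Algorithm 2 generates them. We claim that, given everything disclosed, the following three parts of $W$ are independent and have the stated laws.

**(I1)** For a standard Gaussian matrix $\widetilde W$,
$$W_{S,S'}\sim YQ^\top+PZ(I-QQ^\top)+(I-PP^\top)\widetilde W(I-QQ^\top).$$

**(I2)** The rows outside $S$, restricted to $S'$, are independent standard Gaussians conditioned on $w_r^\top h_j\le b$ for all processed $h_j$.

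**(I3)** The entries in columns outside $S'$ are independent standard Gaussians.

This holds at the start. A call is determined by past answers and independent coins, so receiving it does not change the conditional law. We check each step.

*Opening a column $c$.* By (I3), $P^\top W_{S,c}$ is a standard Gaussian vector, independent of $(I-PP^\top)W_{S,c}$. Row $c$ of $Q$ is zero, so (I1) extends to the new column. No past $h_j$ involves $c$, so (I2) extends as well.

*Extending $Q$.* By (I1),
$$W_{S,S'}Q'=PZQ'+(I-PP^\top)\widetilde WQ',$$
which is the law used in step 2. The matrices $\widetilde WQ'$ and $\widetilde W(I-QQ^\top-Q'Q'^\top)$ are independent. This gives (I1) for the enlarged basis.

*Waking rows.* By (I2), Lemma B.1 applies. Every condition on a sleeping row involves only $Q^\top w_r$. Once this vector is disclosed, $(I-QQ^\top)w_r$ is therefore an independent projected Gaussian. Row $r$ of $P$ is zero, so this is (I1) for the new row. The rows that stay asleep remain independent and acquire the new inequalities, which is (I2).

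*Extending $P$.* Since $ZQ=P^\top Y$, the mean in (I1) also equals $PZ+(I-PP^\top)YQ^\top$. The argument for extending $Q$ now applies to the transpose. The matrix $U$ is supported on $S$, so sleeping rows are not involved.

Thus Algorithm 2 draws each disclosed quantity from its true conditional law. Its answers are correct because $H=QQ^\top H$ and $U=PP^\top U$. To output $W$, it samples from (I1)–(I3).

It remains to bound the time. The bases have at most $tn$ columns. To extend a basis, we project the new columns, form their Gram matrix, compute a pivoted Cholesky factorization, and multiply back. So, apart from waking, a call costs $O(\mathcal T_{\rm mat}(|S|+|S'|,tn,n)+n^3)$, plus dictionary operations on the index sets.

A waking round with $s$ vectors costs $O(\mathcal T_{\rm mat}(s,tn,tn))$, because one matrix product performs all the membership tests. Applying Lemma B.1 with $\delta'=\delta/t$ bounds the number of rounds, their sizes, and $|S|$. Splitting the products into blocks gives the stated time.

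If $b=0$, the first nonzero Forward call wakes all rows. All old half-spaces are then empty, so no test or dictionary is needed. ∎

## Appendix C: Analysis of Our Algorithm

Assume $\mu\ge\Lambda^{C_0}(n/\lambda)^4$, and put
$$R=\sqrt{n/\lambda},\qquad\theta=(R^2/\mu)^{1/3}.$$
Then
$$\theta\le\Lambda^{-C_0/3}\lambda/n,\qquad R^2/\theta^2=\theta\mu\ge1,\qquad R/\sqrt\mu\le\sqrt\theta .\tag{4}$$
The constant $C_0$ is chosen last.

**Lemma C.1 (Bounds at initialization).** *With probability $1-\delta/2$, the following hold at $W(0)$ for all layers and all training inputs.*

1. *Every entry of $H_\ell^\top H_\ell-\Sigma_\ell$ has absolute value $\lesssim\mu^{-1/2}$.*
2. *$\lambda_{\min}(G_0)\ge\lambda/2$.*
3. *The number of coordinates of $z_\ell$ above $b$ is $\lesssim\mu$. The number within $\theta$ of $b$ is $\lesssim\theta\mu$.*
4. *For $\ell\ge2$ and all $s$, every submatrix of $W_\ell$ with at most $s$ rows and $s$ columns has norm $\lesssim\sqrt s$.*
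5. *$|f|\lesssim1$ and $\|v_\ell\|_\infty\lesssim1$.*

*Proof.* The union bounds over inputs, layers and coordinates cost only powers of $\Lambda$.

(1) We use induction on $\ell$. Condition on the earlier layers and fix two inputs. Their pre-activations form $m$ independent Gaussian pairs. The $2\times2$ covariance $\hat\Sigma$ of a pair is entrywise within $\eta\lesssim\mu^{-1/2}$ of the corresponding block $\Sigma$ of $\Sigma_{\ell-1}$. For large $C_0$ we have $\eta\le1/\Lambda$, so Fact A.1 applies.

Truncate the pre-activations at a large constant times $\sqrt\Lambda$. With high probability this changes none of them, and it changes the expected inner product by at most $1/m$. Each summand $\gamma^2\phi(\zeta_1)\phi(\zeta_2)$ is now $\lesssim1/\mu$, and is nonzero with probability $\lesssim p$. By Bernstein's inequality, the sum deviates from its mean by $\lesssim\mu^{-1/2}$.

To compare the means, interpolate linearly between $\Sigma$ and $\hat\Sigma$. Let $\rho_1,\rho_2$ be the marginal densities along the way. By Gaussian integration by parts, the derivative of $\mathbb E[\phi(\zeta_1)\phi(\zeta_2)]$ is at most
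$$\eta\Big(\Pr[\zeta_1>b]+\rho_1(b)\,\mathbb E[\phi(\zeta_2)\mid\zeta_1=b]+\rho_2(b)\,\mathbb E[\phi(\zeta_1)\mid\zeta_2=b]\Big)\lesssim\eta p$$
in absolute value. Singular covariances are handled by continuity. Multiplying by $m\gamma^2\lesssim1/p$ completes the induction.

(2) Let $N_{ij}$ count the neurons of layer $L$ that fire on both $x_i$ and $x_j$. By Bernstein's inequality, it deviates from its conditional mean by $\lesssim\sqrt\mu$.

Couple the two Gaussian pairs as $\Sigma^{1/2}\xi$ and $\hat\Sigma^{1/2}\xi$, with $\xi\sim\mathcal N(0,I_2)$. We have $\|\Sigma^{1/2}-\hat\Sigma^{1/2}\|\le\|\Sigma-\hat\Sigma\|^{1/2}$. So, except with probability $1/m$, the pairs differ by at most some $\tau\lesssim\mu^{-1/4}$. Their firing indicators can then differ only if a coordinate is within $\tau$ of $b$, which has probability $\lesssim\tau p$.

It follows that $N_{ij}/\mu$ differs from $\Pr[\zeta_i,\zeta_j>b]/p$ by $\lesssim\mu^{-1/4}$. Together with part 1, this shows that the term $\ell=L$ of Eq. (1) equals $\gamma^2\mu(K+E)$, where $\|E\|\lesssim n\mu^{-1/4}$. For large $C_0$ we get $\|E\|\le\lambda/2$. The other terms are positive semidefinite, and $\gamma^2\mu\ge1$.

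(3) Apply the Chernoff bound, using Fact A.1 and $\theta\mu\ge1$.

(4) For each $s\le m$, apply the Gaussian norm bound and take a union bound over at most $m^{2s}$ submatrices.

(5) Condition on $W(0)$. We have $f=a^\top h_L$ and
$$(v_\ell)_r=a^\top(\gamma D_LW_L)\cdots(\gamma D_{\ell+1}W_{\ell+1})\,e_r .$$
Each factor acts on a vector with $\lesssim\mu$ nonzero entries and keeps $\lesssim\mu$ rows. By part 4, it increases the norm by a factor $\lesssim\gamma\sqrt\mu\lesssim1$. Hoeffding's inequality over $a$ gives both bounds. ∎

By part 5, there is a constant $C_1=C_1(L)$ with $4\|f_0-y\|/\sqrt\lambda\le\Lambda^{C_1}R$. Let $\mathcal B$ be the Frobenius ball of radius $\Lambda^{C_1}R$ around $W(0)$.

**Lemma C.2 (Stability).** *On the event of Lemma C.1, every $W'\in\mathcal B$ satisfies $\|J(W')-J_0\|\le\sqrt\lambda/10$. Its hidden vectors on the training inputs satisfy $\|h'_\ell\|^2\le1+1/\Lambda$.*

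*Proof.* Fix an input. Primes denote values at $W'$, and unprimed symbols denote values at $W(0)$. We show by induction on $\ell$ that
$$\|h'_\ell-h_\ell\|\lesssim R/\sqrt\mu\qquad\text{and}\qquad\mathrm{nnz}(D'_\ell-D_\ell)\lesssim\theta\mu.\tag{5}$$
Write
$$z'_\ell-z_\ell=(W'_\ell-W_\ell)h'_{\ell-1}+W_\ell(h'_{\ell-1}-h_{\ell-1}).$$
The second term vanishes for $\ell=1$. For $\ell\geq2$, the vector $h'_{\ell-1}-h_{\ell-1}$ has $\lesssim\mu$ nonzero entries. By Lemma C.1(4),
$$\|(z'_\ell-z_\ell)_I\|\lesssim R\quad\text{for every set $I$ of $\lesssim\mu$ coordinates.}\tag{6}$$

Let $F$ be the set of coordinates that move by more than $\theta$. Choose $I\subseteq F$ of size $\min\{|F|,\lceil\mu\rceil\}$. Then (6) gives $|I|\lesssim R^2/\theta^2=\theta\mu$. For large $C_0$ this forces $|I|<\mu$, so $I=F$.

A coordinate whose indicator changes either lies in $F$ or started within $\theta$ of $b$. This proves the second bound in (5). For the first, apply (6) to the union of the two firing sets and multiply by $\gamma\lesssim\mu^{-1/2}$.

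Next, $\|u_\ell\|\lesssim1$ by parts 3 and 5 of Lemma C.1. We show by downward induction that $\|u'_\ell-u_\ell\|\lesssim\sqrt\theta$. We have
$$u'_\ell-u_\ell=\gamma(D'_\ell-D_\ell)v_\ell+\gamma D'_\ell(W'_{\ell+1}-W_{\ell+1})^\top u'_{\ell+1}+\gamma D'_\ell W_{\ell+1}^\top(u'_{\ell+1}-u_{\ell+1}),$$
where the last two terms are absent for $\ell=L$.

- The first term has norm $\lesssim\gamma\sqrt{\theta\mu}$, by (5) and Lemma C.1(5).
- The second has norm $\lesssim\gamma R$.
- The third has norm $\lesssim\gamma\sqrt\mu\sqrt\theta$, by Lemma C.1(4).

By (4), all three are $\lesssim\sqrt\theta$.

Each row of the Jacobian therefore changes by $\lesssim\sqrt\theta$, so $\|J(W')-J_0\|\lesssim\sqrt{n\theta}$. By (4), this is at most $\sqrt\lambda/10$ for large $C_0$. The bound on $\|h'_\ell\|$ follows from (5) and Lemma C.1(1). ∎

*Proof of Theorem 4.1.*

**Exactness.** First run Algorithm 1 with ideal layers. By induction, $\Delta_\ell$ is supported on $S_\ell\times S_{\ell-1}$. A neuron outside $S_\ell$ thus has its initial weights, and by the definition of $S_\ell$ it does not fire. Its rows of $H_\ell$ and $U_\ell$ vanish, which continues the induction. So the algorithm computes (2) exactly.

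Now replace the ideal layers by deferred ones, one at a time. For each layer, the rest of the system is an adaptive caller, so Lemma 4.2 preserves the joint law. Coordinates of $a$ that were never used are drawn on request.

**Convergence.** Work on the event of Lemma C.1, and put $e_t=f_t-y$. Suppose the residual has halved in each of the first $t$ steps and the iterates so far lie in $\mathcal B$. On $\mathcal B$ we have
$$\lambda_{\min}(JJ^\top)^{1/2}\ge\sqrt{\lambda/2}-\sqrt\lambda/10\ge\sqrt\lambda/2.$$
So step $s\le t$ has length at most $2\|e_s\|/\sqrt\lambda$. These lengths sum to at most $4\|e_0\|/\sqrt\lambda$, and hence $W(t+1)\in\mathcal B$.

Let $W^\sigma$, for $\sigma\in[0,1]$, be the segment from $W(t)$ to $W(t+1)$. Along it, all pre-activations are continuous and piecewise polynomial, and the matrices $D_\ell$ are piecewise constant. So the chain rule holds at all but finitely many points. Since $J_t(W(t+1)-W(t))=-e_t$,
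$$\|e_{t+1}\|=\Big\|\int_0^1\big(J(W^\sigma)-J_t\big)\big(W(t+1)-W(t)\big)\,d\sigma\Big\|\le\frac{\sqrt\lambda}5\cdot\frac{2\|e_t\|}{\sqrt\lambda}\le\frac12\|e_t\|.$$
As $\|e_0\|\lesssim\sqrt n$, it suffices to run $T=O(\log(n\Lambda/\epsilon))$ iterations.

**Running time.** By Lemma C.2 and Fact A.1, every column of a Forward call has $p_j\lesssim p$. So $mq\lesssim\mu nT$ in every layer. Apply Lemma 4.2 with failure probability $\delta/(2L)$ per layer. Then $|S_\ell|=\tilde O(k)$ for $\ell\geq1$, and all calls together take time $\tilde O(\mathcal T_{\rm mat}(k+d,n,n)+n^3)$.

Applying the factored updates, forming $G_t$ and solving for $g_t$ obey the same bound. The term $n^3$ is absorbed because $k\ge\mu\ge n^4$. ∎

## Appendix D: Lower Bounds

**Lemma D.1.** *Consider an algorithm that performs any finite amount of randomized preprocessing, then receives $A\in\mathbb R^{N\times n}$, and may output $Y\in\mathbb R^{k\times N}$ and $Y'\in\mathbb R^{k\times n}$. Call a run fast if it takes fewer than $\frac12\mathcal R(k,N,n)$ steps after receiving $A$. For almost every $A$, there is a Lebesgue-null set $\mathcal V_A\subset\mathbb R^{k\times N}$ such that*
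$$\Pr[\text{the run is fast},\ Y'=YA,\ Y\notin\mathcal V_A]=0.$$

*Proof.* The *trace* of a halting run lists its instructions, addresses, branch outcomes and floor values. There are countably many traces.

Fix a trace $\tau$ of a fast run with an output. Delete its tests and replace its floors by their values. What remains is a straight-line program in $A$ and the vector $\xi$ of Gaussian draws. Its outputs $Y_\tau,Y'_\tau$ are analytic on an open set that contains every $(A,\xi)$ with trace $\tau$.

Call a point of this open set *good* if $Y'_\tau=Y_\tau A$ and $\partial_\xi Y_\tau$ is surjective there. We claim that the good points form a null set.

Suppose not. Then they have positive measure in some ball inside the open set. The analytic function $Y'_\tau-Y_\tau A$ vanishes on a set of positive measure in that ball, and hence on the whole ball.

Fix a good point $(A_0,\xi_0)$ of the ball. For each value $F$ computed by the program, let
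$$F^\times[\dot A,\dot\xi]=\partial_A\partial_\xi F(A_0,\xi_0)[\dot A,\dot\xi].$$
This bilinear form is zero for constants, inputs, random draws, and everything computed before $A$ arrives. For a later gate $F=\psi(F_1,F_2)$, the chain rule gives
$$F^\times=\psi_1F_1^\times+\psi_2F_2^\times+\sum_{i=1}^2\partial_AF_i[\dot A]\cdot\big(\psi_{i1}\,\partial_\xi F_1[\dot\xi]+\psi_{i2}\,\partial_\xi F_2[\dot\xi]\big),$$
where subscripts on $\psi$ denote partial derivatives at the base point. If there are $s$ later gates, all the forms $F^\times$ therefore lie in the span of $2s$ products of a linear form in $\dot A$ and a linear form in $\dot\xi$.

Differentiating the identity $Y'_\tau=Y_\tau A$ gives
$$\partial_\xi Y_\tau[\dot\xi]\;\dot A=(Y'_\tau)^\times[\dot A,\dot\xi]-Y_\tau^\times[\dot A,\dot\xi]\,A_0 .$$
Every entry of the right side lies in that span. Let $M$ be a linear right inverse of $\partial_\xi Y_\tau$, and substitute $\dot\xi=M(B)$. The left side becomes $B\dot A$. Hence $\mathcal R(k,N,n)\le2s$, which is impossible for a fast run. This proves the claim.

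By Fubini's theorem and countability, for almost every $A$ the algorithm has probability zero of making a fast run at a point that is good for its trace.

Let $\mathcal V_A$ be the union, over $\tau$, of the sets of critical values of $\xi\mapsto Y_\tau(A,\xi)$. It is null by Sard's theorem. A fast run with $Y'=YA$ and $Y\notin\mathcal V_A$ takes place at a good point, so such runs have probability zero. ∎

**Theorem D.2 (Formal version of Theorem 1.2).** *Let $n=2d$, $\,4\le n\le m$ and $\mu\ge1$. Suppose an algorithm receives $X\in\mathbb R^{d\times n}$ with unit columns, runs for at most $s$ steps, and writes a list of rows. Suppose that, for every $X$, its output is within total variation distance less than $1/2$ of the list of rows of $W_1X$ that have an entry above $b$. Then $s=\Omega(\mathcal R(k,n,n))$.*

*Proof.* Let $k_0=\lfloor k/4\rfloor\geq1$. Given $A\in\mathbb R^{d\times d}$, normalize the columns of $[I,A]$ and run the algorithm. If it writes at least $k_0$ rows, undo the normalization on the first $k_0$ of them and output the result as $[Y,Y']$. This takes $s+O(kn)$ steps.

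Under the true law, the first $d$ inputs alone make $\mathrm{Bin}(m,1-(1-p)^d)$ neurons fire. The mean of this variable is at least $(1-1/e)\min\{m,\mu d\}\ge k/4$. A binomial variable is at least the floor of its mean with probability at least $1/2$. So with probability at least $1/2$ there are $k_0$ rows.

In that case $Y'=YA$, and $Y$ is one of finitely many submatrices of $W_1$. Thus $Y$ almost surely avoids any fixed null set. By the total variation bound, the algorithm also produces $Y'=YA$ and $Y\notin\mathcal V_A$ with positive probability.

Lemma D.1 now gives $s+O(kn)\ge\frac12\mathcal R(k_0,d,d)$. Writing $k_0$ rows requires $s\ge k_0n$, so the term $O(kn)$ is $O(s)$. Splitting into blocks gives $\mathcal R(k,n,n)=O(\mathcal R(k_0,d,d))$. ∎

**Theorem D.3 (Many calls).** *Let $b=0$ and $tn\le m$. There is a random sequence of $2t$ Forward calls, with $n$ columns each, on which every exact simulation of an ideal $m\times m$ layer almost surely takes at least $\frac t2\,\mathcal R(m,tn,n)$ steps.*

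*Proof.* Put $N=tn$. The first $t$ calls submit the first $N$ standard basis vectors. Their answers form a Gaussian matrix $Y\in\mathbb R^{m\times N}$.

Each later call submits a fresh Gaussian $A\in\mathbb R^{N\times n}$, padded with zero rows, and must be answered by $YA$. Apply Lemma D.1 to this call, treating all earlier work as preprocessing. The matrix $Y$ has a density and is independent of $A$, so $Y\notin\mathcal V_A$ almost surely. The call therefore almost surely takes at least $\frac12\mathcal R(m,N,n)$ steps. Summing over the last $t$ calls proves the theorem. ∎

For $n^2\le m$, this is the last bound of Lemma 4.2 with tensor rank in place of $\mathcal T_{\rm mat}$. For $n=1$ we have $\mathcal R(m,t,1)=mt$. So the $O(mt^2)$ running time of [Lu21] is optimal up to a constant factor in this model.

## References

[ALS19] Z. Allen-Zhu, Y. Li, Z. Song. A convergence theory for deep learning via over-parameterization. ICML 2019.

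[ALS+23] J. Alman, J. Liang, Z. Song, R. Zhang, D. Zhuo. Bypass exponential time preprocessing: fast neural network training via weight-data correlation preprocessing. NeurIPS 2023. arXiv:2211.14227.

[BM11] M. Bayati, A. Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. IEEE Trans. Inf. Theory, 2011.

[Bol14] E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. Comm. Math. Phys., 2014.

[BPSW21] J. van den Brand, B. Peng, Z. Song, O. Weinstein. Training (overparametrized) neural networks in near-linear time. ITCS 2021. arXiv:2006.11648.

[CGH+19] T. Cai, R. Gao, J. Hou, S. Chen, D. Wang, D. He, Z. Zhang, L. Wang. Gram-Gauss-Newton method: learning overparameterized neural networks for regression problems. arXiv:1905.11675.

[DEO16] C. Dombry, S. Engelke, M. Oesting. Exact simulation of max-stable processes. Biometrika, 2016.

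[DLL+19] S. Du, J. Lee, H. Li, L. Wang, X. Zhai. Gradient descent finds global minima of deep neural networks. ICML 2019.

[HSWZ22] H. Hu, Z. Song, O. Weinstein, D. Zhuo. Training overparametrized neural networks in sublinear time. Preprint, 2022.

[KL83] R. Karp, M. Luby. Monte-Carlo algorithms for enumeration and reliability problems. FOCS 1983.

[LR83] G. Lotti, F. Romani. On the asymptotic complexity of rectangular matrix multiplication. Theoret. Comput. Sci., 1983.

[LU18] F. Le Gall, F. Urrutia. Improved rectangular matrix multiplication using powers of the Coppersmith–Winograd tensor. SODA 2018.

[Lu21] Y. M. Lu. Householder Dice: a matrix-free algorithm for simulating dynamics on Gaussian and random orthogonal ensembles. IEEE Trans. Inf. Theory, 2021.

[Str73] V. Strassen. Vermeidung von Divisionen. J. Reine Angew. Math., 1973.

[SYZ21] Z. Song, S. Yang, R. Zhang. Does preprocessing help training over-parameterized neural networks? NeurIPS 2021. arXiv:2110.04622.

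[SZZ24] Z. Song, L. Zhang, R. Zhang. Training multi-layer over-parametrized neural network in subquadratic time. ITCS 2024.

[VZ25] V. Vaikuntanathan, O. Zamir. Improving algorithmic efficiency using cryptography. Preprint, 2025.

[ZHA+21] A. Zandieh, I. Han, H. Avron, N. Shoham, C. Kim, J. Shin. Scaling neural tangent kernels via sketching and random features. NeurIPS 2021. arXiv:2106.07880.

[ZMG19] G. Zhang, J. Martens, R. Grosse. Fast convergence of natural gradient descent for overparameterized neural networks. NeurIPS 2019. arXiv:1905.10961.
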